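\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
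\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\negl}{\mathrm{negl}}

\title{Near-Optimal Memory-Sample Tradeoffs for Learning Margin Halfspaces with Random Classification Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a $\gamma$-margin halfspace to excess error $\eps$ under Random Classification Noise takes $\widetilde\Theta(1/(\gamma^2\eps))$ samples, yet the best known efficient algorithms use about $1/(\gamma^2\eps^2)$. We show that limited memory alone forces this entire gap, and we determine how much memory it takes to close it. For every constant $c>0$ and every $\eps$ polynomially small in $\gamma$, a one-pass learner needs either $\gamma^{-2+c}/\eps^2$ samples or $\gamma^{-4+c}/\eps$ bits of memory. The bound is unconditional, and it allows unlimited running time and arbitrary hypotheses.

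Both thresholds are optimal up to the factor $\gamma^c$ and logarithms. Stochastic gradient descent meets the first with $\widetilde O(1/\gamma^2)$ bits, and the second is the space taken by a complete training set of optimal size. Thus memory beyond one weight vector saves essentially no samples until the learner can store such a training set. For Massart noise, we show that below the same memory threshold no polynomial number of samples suffices for error $\opt+\eps$.
\end{abstract}

\section{Introduction}

This paper concerns the resources needed to learn a halfspace from randomly corrupted labels. A halfspace is a function $\x\mapsto\sign(\w^*\cdot\x)$, where $\w^*$ and $\x$ lie on the unit sphere $\mathbb S^{d-1}$. It has margin $\gamma$ if $|\w^*\cdot\x|\ge\gamma$ almost surely. We focus on dimension $d=\lceil1/\gamma^2\rceil$, since a random projection reduces any larger dimension to this one, up to logarithmic factors.

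With clean labels, the Perceptron algorithm \cite{Ros58} is economical in every respect. It runs in polynomial time, it reads each example once, it maintains a single weight vector, and it reaches error $\eps$ from a near-optimal $\widetilde O(1/(\gamma^2\eps))$ samples.

\paragraph{The Gap under Random Classification Noise}
In the Random Classification Noise (RCN) model \cite{AL88}, every label is flipped independently with probability $\eta<1/2$. For constant $\eta$, the sample complexity remains $\widetilde\Theta(1/(\gamma^2\eps))$ \cite{MN06}. However, the best known polynomial-time algorithms use $\widetilde O(1/(\gamma^2\eps^2))$ samples \cite{DDKWZ23a,KIT23,DZ24,CKST24}.

Diakonikolas, Diakonikolas, Kane, Wang, and Zarifis \cite{DDKWZ23a} asked whether this gap is inherent. They proved a lower bound of about $1/(\gamma^{1/2}\eps^2)$ for efficient Statistical Query (SQ) algorithms and low-degree tests. In later work they obtained about $\sqrt d/\eps^2$ for Gaussian halfspaces in the same models \cite{DDKWZ23b}. These results restrict how the learner may process its examples, and they do not match the upper bound.

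The sample-optimal method, empirical risk minimization, is costly in a second way. It keeps its whole training set, which takes $\widetilde O(1/(\gamma^4\eps))$ bits. One might hope for intermediate methods that use a preconditioner, a sketch, a replay buffer, or a large network, and that need fewer samples as they are given more memory. We therefore ask:
\begin{center}
\emph{How much memory does a learner need in order to use fewer samples\\ than stochastic gradient descent?}
\end{center}
We show that a one-pass learner needs essentially as much memory as empirical risk minimization, however long it runs.

\subsection{Our Results}

\begin{definition}[Margin Halfspaces with Label Noise]
Let $D$ be a distribution on $\mathbb S^{d-1}\times\{\pm1\}$, and let $\w^*$ be a unit vector with $|\w^*\cdot\x|\ge\gamma$ almost surely. Suppose that, given $\x$, the label $y$ differs from $\sign(\w^*\cdot\x)$ with probability $\eta(\x)<1/2$. We call $D$ a \emph{Massart instance}. It is an \emph{RCN instance} if $\eta(\x)\equiv\eta$. We write $\err(h)=\PP_D[h(\x)\ne y]$ and $\opt=\E[\eta(\x)]$. A learner \emph{succeeds} if it outputs $h$ with $\err(h)\le\opt+\eps$.
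\end{definition}

We use the branching-program model of memory-bounded learning \cite{SVW16,Raz16}.

\begin{definition}[Streaming Learner]
A streaming learner with $N$ samples and $S$ bits has states $u_0,\dots,u_N\in\{0,1\}^S$. The state $u_i$ is a function of $i$, $u_{i-1}$, and the $i$-th example. The output hypothesis is a function of $u_N$. These functions are arbitrary measurable maps. They may depend on all problem parameters and on a random seed, which is not counted as memory.
\end{definition}

Our main result is the following.

\begin{theorem}[Memory-Sample Lower Bound]\label{thm:intro}
Fix $\eta\in(0,1/2)$ and $c,C>0$. Let $\gamma$ be sufficiently small and let $\gamma^C\le\eps\le\gamma^c$. A streaming learner that succeeds with probability at least $1/10$ on every RCN instance with margin $\gamma$ and noise rate $\eta$ must have
\[
N\ \ge\ \frac{\gamma^c}{\gamma^2\eps^2}\qquad\text{or}\qquad S\ \ge\ \frac{\gamma^c}{\gamma^4\eps}\;.
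\]
\end{theorem}

The condition $\eps\le\gamma^c$ only excludes the range in which the stated sample bound is below the information-theoretic one. Theorem~\ref{thm:main} gives a more detailed statement that also covers vanishing $\eta$. Together with the two standard algorithms in Section~\ref{sec:alg}, this determines the tradeoff up to factors of $\gamma^c$ and logarithms:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|l}
Bits of memory & Optimal sample size & Attained by\\\hline
from $\widetilde\Theta(\gamma^{-2})$ to $\gamma^{-4+c}/\eps$ & $1/(\gamma^2\eps^2)$ & stochastic gradient descent (SGD)\\
$\widetilde\Theta(\gamma^{-4}/\eps)$ or more & $1/(\gamma^2\eps)$ & empirical risk minimization (ERM)
\end{tabular}
\end{center}
For example, let $\eps=\gamma^{10}$. SGD uses about $\gamma^{-2}$ bits and $\gamma^{-22}$ samples. A learner with $\gamma^{-13.9}$ bits still needs $\gamma^{-21.9}$ samples, while about $\gamma^{-14}$ bits bring the sample size down to about $\gamma^{-12}$.

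The same memory threshold governs Massart noise, where falling below it is more costly.

\begin{theorem}[Massart Noise]\label{thm:massart}
Let $\eta,c,C,\gamma,\eps$ be as in Theorem~\ref{thm:intro}. No streaming learner with $S\le\gamma^{-4+c}/\eps$ and $N\le\gamma^{-C}$ succeeds with probability $1/10$ on all Massart instances with margin $\gamma$. This holds even if $|\eta(\x)-\eta|\le\eps\gamma^{-c/2}$ everywhere.
\end{theorem}

Since $C$ is arbitrary, the sample complexity below the threshold is superpolynomial. Above the threshold, it is again $\widetilde O(1/(\gamma^2\eps))$.

These theorems are about memory in a single pass. They do not constrain a polynomial-time algorithm that stores its data, so they are formally incomparable with SQ lower bounds.

\paragraph{Earlier Memory Lower Bounds}
The study of learning with bounded memory goes back to \cite{Sha14,SVW16} and to Raz's theorem on parities \cite{Raz16}. Garg, Raz, and Tal \cite{GRT18} extended that theorem to problems described by good two-source extractors. Garg, Kothari, Liu, and Raz \cite{GKLR21} gained a factor $1/\delta$ in memory when labels are correct with probability $1/2+\delta$; see \cite{LPN27,Noisy27} for recent work in this direction. Margin halfspaces are poor extractors, and our factor $1/\eps$ is present at a constant noise rate.

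For linear separators, Dagan, Kur, and Shamir \cite{DKS19} proved an $\Omega(d^2)$ memory bound on worst-case streams. For noiseless Gaussian regression, subquadratic memory is known to raise the sample complexity by a factor depending on the precision \cite{SSV19,OAI26}. Nearly quadratic one-pass bounds for hidden-direction problems appear in \cite{HD27}. Our threshold is about $d^2/\eps$, which can be any polynomial in $d$ of degree above two.

The closest results in spirit are those of Brown, Bun, and Smith \cite{BBS22} and of Garg, Hastings, Pabbaraju, and Sharan \cite{GHPS26}. The first shows that sample-optimal learning of certain sparse classes needs enough memory for the sample. The second shows that detecting a signal carried by an $\eps$ fraction of a stream takes order $1/\eps^2$ samples when memory is very small. Both bound the product $SN$. In our problem SGD has $SN=\widetilde O(\gamma^{-4}\eps^{-2})$, so no bound on the product can give Theorem~\ref{thm:intro}.

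\subsection{Our Techniques}

In our hard instance, the negative examples are Gaussian. A $\Theta(\eps)$ fraction of the examples are positive, or \emph{planted}, and these are tilted along a hidden vector $\bv$. A sample carries about $\eps$ bits of information on $\bv$. Only about $\eps^2$ of this is in the low-degree part of the likelihood ratio, which is the part that SGD uses. We show that the rest is useless to a learner with too little memory.

\paragraph{Giving Away the Low-Degree Part}
We generate each example from two vectors $\bzeta$ and $\z$. The first carries the low-degree part and the second carries the high-degree part. We reveal all the labels and all the vectors $\bzeta$ in advance, at no cost in memory. If $N\ll d/\eps^2$, this reveals far fewer than $d$ bits about $\bv$. What remains is a stream of vectors $\z$ that match many Gaussian moments, in the spirit of \cite{DKS17}. This step is the source of the tight sample bound.

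\paragraph{Charging Information to Stored Samples}
Call a sample \emph{stored} if the state before it and the final state together carry nearly $d$ bits about it. At most about $S/d$ samples are stored. This notion is related to the information cost of \cite{BGW20} and to the high-probability edges of \cite{GRT19,LTWY23}. A telescoping argument splits the information in the final state into one term per sample. We show that stored samples contribute about $\eps$ each on average, and that the others contribute almost nothing. The total is about $\eps S/d$, which is far below $d$ when $S\ll d^2/\eps$.

There are two obstacles. First, the learner might store mainly planted examples, which would cost us the factor $1/\eps$. Second, it might keep short summaries of many samples, aligned with what it knows about $\bv$, which would cost us a factor $d$. The latter is the biased-rectangle phenomenon known from Gap-Hamming distance \cite{CR12}. We remove both obstacles with a hybrid argument of the kind used in \cite{GKR20}. It shows that a learner that knows little about $\bv$ overall has negligible advantage on any question about $\bv$ that is fixed in advance.

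\paragraph{Induction on Scales}
As described, the argument is circular, because the hybrid argument assumes that the learner knows little. We resolve this by induction on the length of the stream. A bound of $\lambda$ bits for length $n$ gives a crude bound of $O(R\lambda)$ bits for length $Rn$. The crude bound suffices for the hybrid argument, and the charging argument then improves it back to $\lambda$. Since $R$ is a small power of $d$, constantly many rounds reach any polynomial length.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and use $\one\{\cdot\}$ for indicators. Logarithms are natural, and $\log^+t=\max(\log t,0)$. The standard Gaussian measure is $\N$. Densities on Euclidean space are always taken with respect to $\N$, and $\E_\z$ denotes expectation over $\z\sim\N$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. Apart from standard tail bounds, we use one outside result.

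\begin{fact}[Hypercontractivity; {\cite[Chapters 9 and 11]{OD14}}]\label{fact:hc}
If $P$ is a multilinear polynomial of degree at most $t$ in independent uniform signs, or in independent standard Gaussians, then $\|P\|_{L^q}\le q^{t/2}\|P\|_{L^2}$ for all $q\ge2$.
\end{fact}

\section{Two Streaming Learning Algorithms}\label{sec:alg}

The following bounds are essentially known. We include the proofs in order to account for memory. Part (a) uses the update rule analyzed in \cite{DDKWZ23a}.

\begin{proposition}
Suppose that all flip probabilities are at most a constant less than $1/2$. There are streaming learners that succeed with probability $9/10$:
\begin{enumerate}
\item[(a)] on RCN instances, with $N=O(1/(\gamma^2\eps^2))$ and $S=O(d\log(2/(\gamma\eps)))$;
\item[(b)] on Massart instances, with $N=O(d\log(2/\gamma)/\eps)$ and $S=O(d^2\log^2(2/\gamma)/\eps)$.
\end{enumerate}
\end{proposition}

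\begin{proof}
(a) The state is a point $\w_t$ in a $(1/N)$-net of the unit ball. On example $(\x,y)$, set $\g_t=\frac12((1-2\eta)\sign(\w_t\cdot\x)-y)\x$. Project $\w_t-\g_t/\sqrt N$ onto the ball and round it to the net. Since $\E[y\mid\x]=(1-2\eta)\sign(\w^*\cdot\x)$, the margin condition gives
\[
\E[\g_t\cdot(\w_t-\w^*)\mid\w_t]\ge\gamma(\err(\w_t)-\eta)\;.
\]
Including the rounding error, we also have
\[
\|\w_{t+1}-\w^*\|_2^2\le\|\w_t-\w^*\|_2^2-2\g_t\cdot(\w_t-\w^*)/\sqrt N+6/N\;.
\]
Summing over $t$ shows that a uniformly random iterate has expected excess error at most $5/(\gamma\sqrt N)$. Stop updating at a random time and apply Markov's inequality.

(b) Fix a $(\gamma/3)$-net of the sphere of size at most $(9/\gamma)^d$, and let $\hat\x$ be the net point closest to $\x$. Store all pairs $(\hat\x,y)$. Then minimize the empirical error over the hypotheses $\sign(\w\cdot\hat\x)$ with $\w$ in the net. One of these equals the target almost surely. If another has excess error $\eps'>\eps$, the difference between their losses has mean $\eps'$ and variance $O(\eps')$. By Bernstein's inequality, that hypothesis is selected with probability $e^{-\Omega(N\eps)}$. A union bound completes the proof.
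\end{proof}

\section{Memory Lower Bound for Learning Margin Halfspaces with RCN}\label{sec:lb}

The next theorem implies Theorems~\ref{thm:intro} and~\ref{thm:massart}, after decreasing $c$ to absorb the constant $\eta$.

\begin{theorem}[Main Lower Bound]\label{thm:main}
Fix $c\in(0,1/2)$ and $C>0$, and let $\gamma\to0$. Suppose that $d\ge\gamma^{-2}$, $0<\eta\le1/2-c$, and $\gamma^C\le\eps\le\eta\gamma^c$. In each case below there is a finite family of instances with margin $\gamma$ such that every streaming learner with $S\le\eta\gamma^{-4+c}/\eps$ succeeds with probability $o(1)$ on a uniformly random member.
\begin{enumerate}
\item[(a)] The instances have RCN of rate $\eta$, and $N\le\eta\gamma^{-2+c}/\eps^2$.
\item[(b)] The instances have Massart noise with $|\eta(\x)-\eta|\le\eps\gamma^{-c/2}$, and $N\le\gamma^{-C}$.
\end{enumerate}
\end{theorem}

The linear dependence of $N$ on $\eta$ in part (a) matches the upper bound of \cite{DDKWZ23a}.

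\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Parameters}
Let $m=\lfloor\gamma^{-2}/\log^2(1/\gamma)\rfloor$ and $B=\lceil C_1\log m\rceil$, where $C_1$ is a large constant depending on $C$. Vectors in $\R^{Bm}$ consist of $B$ blocks of dimension $m$. Set
\[
\kappa=\frac c{12},\quad k=m^{1-\kappa},\quad \ell=m^{1-2\kappa},\quad \lambda=m^{1-3\kappa},\quad K=\lceil\log\log m\rceil,\quad \Delta=B^K\;.
\]
Note that $2^B=m^{O(1)}$, $K\to\infty$, and $\Delta=m^{o(1)}$. Let $\rho=4\eps/(1-2\eta)$ and $\alpha=2\rho/\eta$. Since $m=\gamma^{-2+o(1)}$, the hypotheses imply, for small $\gamma$,
\begin{equation}\label{eq:params}
\alpha\le m^{-\kappa},\qquad \alpha S\le m^{2-5\kappa},\qquad N\le\gamma^{-2C-2},\qquad\text{and, in case (a),}\quad N\rho^2\Delta^2/\eta\le\lambda\;.
\end{equation}
A quantity is \emph{negligible}, written $\negl$, if for every constant $t$ it is at most $m^{-t}$ for all large $m$. All such bounds below are uniform over priors, programs, and test functions. The threshold on $m$ depends only on $t$ and on the constants in the statement.

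\paragraph{The Hard Distributions}
The hidden vector $\bv=(\bv_1,\dots,\bv_B)$ is uniform in $\V=\{\pm m^{-1/2}\}^{Bm}$, so each block is a unit vector. Let
\[
\varphi(p)=\tfrac34\,p\,e^{-p^2/4}\;.
\]
This function is odd, Lipschitz, and bounded by $1$ in absolute value. For $J\subseteq[B]$, let $\varphi_J(\bv,\x)=\prod_{b\in J}\varphi(\bv_b\cdot\x_b)$. Define
\[
\Phi=\sum_{1\le|J|<K}\varphi_J,\qquad \Psi=\sum_{|J|\ge K}\varphi_J,\qquad \Lambda=1+\Phi+\Psi=\prod_{b=1}^B\big(1+\varphi(\bv_b\cdot\x_b)\big)\ge0\;.
\]
Both $\Phi$ and $\Psi$ have mean zero under $\N$. Counting terms gives
\begin{equation}\label{eq:ranges}
|\Phi|\le\Delta,\qquad -\Delta\le\Psi\le\Lambda+\Delta,\qquad |\Psi|\le2^B\;.
\end{equation}

Let $P_\bv$ be the distribution with density $\prod_b(1+\theta\varphi(\bv_b\cdot\x_b))$, where $\theta=1/2$ in case (a) and $\theta=1$ in case (b). Let $q_\pm(y)$ be the probability that RCN of rate $\eta$ turns the label $\pm1$ into $y$. Put
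\[
q(y)=(1-\rho)q_-(y)+\rho q_+(y)\ge\eta,\qquad \rho_y=\rho q_+(y)/q(y)\le\alpha/2\;.
\]
We define a distribution $D_\bv$ on pairs $(\x,y)$. With probability $\rho$ the example is \emph{planted}: $\x\sim P_\bv$ and, independently, $y\sim q_+$. The remaining examples are generated as follows.

In case (a), $\x\sim\N$ and $y\sim q_-$ independently. The density of $D_\bv$ is then
\begin{equation}\label{eq:rcn}
q(y)\Big(1+\rho_y\sum_{J\ne\emptyset}2^{-|J|}\varphi_J(\bv,\x)\Big)\;.
\end{equation}

In case (b), an unplanted example has density $q_-(y)-\frac{\rho}{1-\rho}q_+(y)\Phi(\bv,\x)$, which is nonnegative because $\rho\Delta=o(\eta)$. Its $\x$-marginal has density in $[1/2,2]$. Given $\x$, its label is $+1$ with probability
\[
\eta-\frac{\rho(1-2\eta)\Phi}{1-\rho-\rho\Phi}\ \in\ [\eta-8\eps\Delta,\ \eta+8\eps\Delta]\;.
\]
The density of $D_\bv$ is then
\begin{equation}\label{eq:massart}
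q(y)\big(1+\rho_y\Psi(\bv,\x)\big)\;.
\end{equation}

We identify $\x$ with the unit vector $(\x,1)/\|(\x,1)\|_2$, padded with zeros to dimension $d$. Say that a hypothesis $h$ \emph{finds} $\bv$ if
\[
P_\bv[h=1]\ge1/2\qquad\text{and}\qquad\N[h=1]\le1/20\;.
\]
The next two statements are proved in Appendix~\ref{app}.

\begin{claim}\label{clm:margin}
Each $D_\bv$ is within total variation distance $\gamma^{2C+3}$ of an instance $D_\bv^*$ with margin $\gamma$ and the noise required in Theorem~\ref{thm:main}. Every hypothesis with error at most $\opt+\eps$ on $D^*_\bv$ finds $\bv$.
\end{claim}

\begin{lemma}\label{lem:few}
A fixed hypothesis finds at most an $e^{-k/5}$ fraction of the vectors in $\V$.
\end{lemma}

Our hard family is $\{D^*_\bv\}_{\bv\in\V}$. Since $N\gamma^{2C+3}=o(1)$, it suffices to show that a learner run on $D_\bv$ finds $\bv$ with probability $o(1)$. We may fix its random seed.

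\paragraph{High-Degree Streams}
A distribution $\pi$ on $\V$ is \emph{spread} if $\pi(\bv)\le e^{O(\ell)}/|\V|$ for all $\bv$. Statements about spread distributions are asserted for every fixed value of the implied constant. Revealing a small amount of information preserves this property.

\begin{fact}\label{fact:cond}
Let $\bv\sim\pi$ be spread. Suppose that, given $\bv$, a random variable $\tau$ has density $F(\bv,\tau)$ with respect to a fixed probability measure. Let $\G$ be an event determined by $(\bv,\tau)$ on which $F\le e^{O(\ell)}$. Then there is a set $\mathcal T$ with $\PP[\G,\ \tau\notin\mathcal T]\le e^{-\lambda}$ such that, for every $\tau\in\mathcal T$, the law of $\bv$ given $\tau$ and $\G$ is spread.
\end{fact}

\begin{proof}
Let $Z(\tau)=\E_\pi[F\one_\G]$ and $\mathcal T=\{Z\ge e^{-\lambda}\}$. The probability in question is the integral of $Z$ outside $\mathcal T$, and the conditional law is $\pi F\one_\G/Z$.
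\end{proof}

\begin{definition}[High-Degree Stream]
A high-degree stream of length $n$ consists of a spread prior $\pi$, functions $a_1,\dots,a_n:\V\to[0,\alpha]$, and a program $u_i=\Gamma_i(u_{i-1},\z_i)$ with states in $\{0,1\}^S$ and a fixed initial state. Under $\PP$, we draw $\bv\sim\pi$ and then draw $\z_1,\dots,\z_n$ independently with densities
\[
L_i(\bv,\z)=1+a_i(\bv)\Psi(\bv,\z)\in[1/2,\,2^B]\;.
\]
Under $\PP_0$, we draw $\bv\sim\pi$ and, independently, $\z_1,\dots,\z_n\sim\N$. The \emph{gain} is the random variable
\[
\gain=\log\frac{\PP[u_n=w\mid\bv]}{\PP_0[u_n=w]}\quad\text{evaluated at }w=u_n\;.
\]
\end{definition}

The following proposition is the core of the proof. It is established in Section~\ref{sec:key}.

\begin{proposition}[Information Bound]\label{prop:key}
In every high-degree stream of length $m^{O(1)}$, the probability $\PP[\gain>\lambda]$ is negligible.
\end{proposition}

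\begin{corollary}\label{cor:key}
In such a stream, for every assignment of hypotheses $h_w$ to states $w$, the probability that $h_{u_n}$ finds $\bv$ is negligible.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:few}, the probability that this happens while $\gain\le\lambda$ is at most
\[
e^\lambda\sum_w\PP_0[u_n=w]\,\pi(\{\bv:h_w\text{ finds }\bv\})\le e^{\lambda+O(\ell)-k/5}\;.\qedhere
\]
\end{proof}

\paragraph{Completing the Proof}
In case (b), the labels are independent of $\bv$. After conditioning on them, \eqref{eq:massart} is a high-degree stream with uniform prior and $a_i\equiv\rho_{y_i}$. Corollary~\ref{cor:key} applies.

In case (a), we generate an example as follows. Draw $y\sim q$. Draw a pair $(\bzeta,\z)\in\R^{Bm}\times\R^{Bm}$ with density
\[
1+\rho_y\Phi(\bv,\bzeta)+\rho_y\Psi(\bv,\z)\;,
\]
which is at least $1-\alpha\Delta>0$ by \eqref{eq:ranges}. For each block $b$, toss a fair coin to decide whether $\x_b=\bzeta_b$ or $\x_b=\z_b$.

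When the unused blocks are integrated out, a term $\varphi_J(\bv,\bzeta)$ survives exactly when all blocks in $J$ are taken from $\bzeta$. This has probability $2^{-|J|}$, and the same holds for $\varphi_J(\bv,\z)$. Hence $(\x,y)$ has exactly the law \eqref{eq:rcn}.

Let $\tau$ consist of the labels, the coins, and the vectors $\bzeta_i$ of all $N$ examples. Take as reference the law in which the $\bzeta_i$ are independent Gaussians. Given $\bv$, the density of $\tau$ is then $F=\prod_i(1+\rho_{y_i}\Phi(\bv,\bzeta_i))$. Since $\E_{y\sim q}[\rho_y^2]\le\rho^2/\eta$, we get from \eqref{eq:params} that
\[
\E[F]=\E_{\mathrm{ref}}[F^2]\le(1+\rho^2\Delta^2/\eta)^N\le e^\lambda\;.
\]
So the event $\G=\{F\le e^{2\lambda}\}$ fails with probability at most $e^{-\lambda}$. By Fact~\ref{fact:cond}, we may condition on $\G$ and on a value of $\tau$ for which $\bv$ is spread. Given also $\bv$, the $\z_i$ are independent with densities $1+a_i(\bv)\Psi(\bv,\z)$, where
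\[
a_i(\bv)=\frac{\rho_{y_i}}{1+\rho_{y_i}\Phi(\bv,\bzeta_i)}\in[0,\alpha]\;.
\]
Once $\tau$ is fixed, the $i$-th example is a function of $\z_i$. The learner is therefore an $S$-bit program on a high-degree stream, and Corollary~\ref{cor:key} completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Proposition~\ref{prop:key}}\label{sec:key}

We need three analytic lemmas, none of which involves a learner. Their proofs are in Appendix~\ref{app}.

\begin{lemma}[Averaging over a Spread Prior]\label{lem:avg}
Let $\pi$ be spread.
\begin{enumerate}
\item[(i)] For every $f:\V\to[-1,1]$, the quantity $\E_\z\big|\E_\pi[f(\bv)\Psi(\bv,\z)]\big|$ is negligible.
\item[(ii)] Let $r$ be a constant and let $\z_1,\dots,\z_r\sim\N$ be independent. Except with negligible probability, $\E_\pi\prod_{i=1}^r(1+\Lambda(\bv,\z_i))\le m$.
\end{enumerate}
\end{lemma}

For the next two lemmas, fix a constant $j$ and a set $J_0\subseteq[B]$ of size $j$. Write $\bv^\otimes=\bigotimes_{b\in J_0}\bv_b$.

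\begin{lemma}[Reduction to a Quadratic Form]\label{lem:quad}
To each function $A:\R^{Bm}\to[0,e^k]$ with $\E_\z A\le1$ one can assign a matrix $\Sigma_A\succeq0$ with the following properties.
\begin{enumerate}
\item[(i)] $(\E_\z[A(\z)\varphi_J(\bv,\z)])^2\le\bv^\otimes\cdot\Sigma_A\bv^\otimes$ for all $\bv\in\V$ and $J\supseteq J_0$.
\item[(ii)] $\tr\,\Sigma_A\le e^2k^j$.
\item[(iii)] If a convex combination of such functions is at most $M$ almost everywhere, then the same combination of their matrices is $\preceq M\,\mathrm{Id}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Spread Priors Avoid Small Subspaces]\label{lem:tensor}
Let $\pi$ be spread and let $\Pi=\E_\pi[\bv^\otimes(\bv^\otimes)^\top]$. If $0\preceq\Sigma\preceq\mathrm{Id}$ and $\tr\,\Sigma\le e^2k^j$, then $\tr(\Sigma\Pi)=O(m^{-\kappa^2j/2})$.
\end{lemma}

Let $R=\lceil m^\kappa\rceil$. We prove the proposition for lengths $n\le R^s$, and all spread priors, by induction on the constant $s$. For $s=0$, the gain is at most $B\le\lambda$. Assume the statement for $s$, and fix a stream of length $n\le R^{s+1}$. We abbreviate $L_i=L_i(\bv,\z_i)$ and write $\E_0$ for expectation under $\PP_0$.

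\paragraph{Step 1: Questions Fixed in Advance}
The first lemma says that, for a test involving only a few samples, all other samples may be replaced by Gaussian noise. This is the only use of the induction hypothesis.

\begin{lemma}\label{lem:hybrid}
Let $I\subseteq[n]$ have constant size. Let $\chi\in[-1,1]$ be a function of $\bv$ and $(\z_i)_{i\in I}$. Let $H\in[-1,1]$ be a function of $u_n$ and $(u_{i-1},\z_i)_{i\in I}$. Then
\[
\Big|\E[\chi H]-\E_0\Big[\chi H\prod_{i\in I}L_i\Big]\Big|\le\negl\;.
\]
\end{lemma}

\begin{proof}
Let $X_t=\E_0[\chi H\prod_{i\in[t]\cup I}L_i]$. We must bound $|X_n-X_0|$, so it suffices to show that $|X_t-X_{t-1}|$ is negligible for each $t\notin I$. We have
\begin{equation}\label{eq:hybrid}
X_t-X_{t-1}=\E'\Big[H\cdot\Psi(\bv,\z_t)\cdot a_t(\bv)\,\chi\prod_{i\in I,\ i>t}L_i\Big]\;,
\end{equation}
where under $\E'$ the variables $\bv,\z_1,\dots,\z_{t-1}$ follow $\PP$ and the later samples are independent Gaussians. The integrand is at most $m^{O(1)}$ in absolute value, so we may discard events of negligible probability.

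Partition $[t-1]$ into $O(R)$ consecutive intervals. Each is either a singleton from $I$, or is disjoint from $I$ and has length at most $R^s$. The \emph{record} of an interval is the state at its end, together with $\z_i$ if the interval is a singleton $\{i\}\subseteq I$. Let $\tau$ be the sequence of records.

Given $\bv$, the density of $\tau$ with respect to its law under $\PP_0$ is a product with one factor per interval. For a singleton from $I$, the factor is $L_i\le e^\lambda$. For any other interval, it is the exponential of the gain of the program on that interval, started from the previously recorded state. Let $\G_r$ be the event that the first $r$ factors are all at most $e^\lambda$.

On $\G_r$, the density of the first $r$ records is at most $e^{O(R\lambda)}=e^{O(\ell)}$. By Fact~\ref{fact:cond}, outside an event of probability $e^{-\lambda}$, the law of $\bv$ given $\G_r$ and these records is spread. Under this conditioning, the next interval is a high-degree stream of length at most $R^s$. The induction hypothesis shows that $\PP[\G_r\setminus\G_{r+1}]$ is negligible. Summing over $r$, the event $\G$ that all factors are at most $e^\lambda$ fails with negligible probability.

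Apply Fact~\ref{fact:cond} once more, and condition in \eqref{eq:hybrid} on $\G$, on a value $\tau\in\mathcal T$, and on $\z_{t+1},\dots,\z_n$. Now $\bv$ is spread and is independent of $\z_t\sim\N$. The factor $H$ depends only on $\z_t$. The factors after $\Psi$ depend only on $\bv$ and are bounded by $m^{O(1)}$. By Lemma~\ref{lem:avg}(i), the conditional expectation is negligible.
\end{proof}

\paragraph{Step 2: Splitting the Gain among the Samples}
Let $\mathcal E=\{\gain>\lambda\}$ and $p=\PP[\mathcal E]$. We may assume $p>0$. Let $\QQ=\PP[\,\cdot\mid\mathcal E]$.

Write $U_i=(u_{i-1},u_n)$, and let $A_i(\z\mid U)$ be the density of $\z_i$ under $\QQ$ given $U_i=U$. For values $U$ of $\QQ$-probability zero, set $A_i\equiv1$. Say that sample $i$ is \emph{stored} if $A_i(\z_i\mid U_i)>e^k$, and let $\sigma_i$ be the indicator of this event. Define
\[
\widetilde A_i=A_i\one\{A_i\le e^k\},\qquad Y=\sum_{i=1}^n\sigma_i\log^+L_i,\qquad F_{i,J}(\bv,U)=\E_\z\big[\widetilde A_i(\z\mid U)\varphi_J(\bv,\z)\big]\;.
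\]

\begin{lemma}\label{lem:split}
$\displaystyle\E_\QQ[\gain]\le\E_\QQ[Y]+\sum_{i=1}^n\sum_{|J|\ge K}\E_\QQ|F_{i,J}(\bv,U_i)|$.
\end{lemma}

\begin{proof}
Let $\beta_i(\bv,u,w)$ be the probability under $\PP$, given $\bv$, that the program ends in state $w$ when it is started in state $u$ after step $i$. Let $\beta_i^0(u,w)$ be the same probability under $\PP_0$. Abbreviate $\beta_i=\beta_i(\bv,u_i,u_n)$ and $\beta_i^0=\beta_i^0(u_i,u_n)$. These take finitely many values and are almost surely positive. Since $\beta_n=\beta^0_n=1$,
\begin{equation}\label{eq:tele}
\gain=\log\frac{\beta_0}{\beta_0^0}=\sum_{i=1}^n\Big(\log\frac{\beta_{i-1}}{\beta_i}+\log\frac{\beta_i^0}{\beta_{i-1}^0}\Big)\;.
\end{equation}
By Bayes' rule, the density of $\z_i$ given $(\bv,U_i)$ under $\PP$ is $f_i=L_i\beta_i/\beta_{i-1}$. It is the same under $\QQ$, because $\mathcal E$ is determined by $(\bv,u_n)$. Likewise, $f_i^0=\beta_i^0/\beta_{i-1}^0$ is the density of $\z_i$ given $U_i$ under $\PP_0$. The $i$-th term of \eqref{eq:tele} equals
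\[
\log\frac{L_if_i^0}{f_i}=\sigma_i\log L_i+\log\frac{A_iL_i^{1-\sigma_i}}{f_i}+\log\frac{f_i^0}{A_i}\;.
\]
Apply $\log t\le t-1$ to the last two terms. Given $U_i$, the last term has $\QQ$-expectation at most $\E_\z f_i^0-1=0$. Given $(\bv,U_i)$, the middle term has $\QQ$-expectation at most
\[
\E_\z\big[A_iL_i^{1-\sigma_i}\big]-1=\E_\z\big[\widetilde A_i(L_i-1)\big]=a_i(\bv)\sum_{|J|\ge K}F_{i,J}(\bv,U_i)\;.
\]
Summing over $i$ and using $0\le a_i\le1$ proves the lemma.
\end{proof}

\paragraph{Step 3: Stored Samples}
Next we show that the program cannot favor informative samples when choosing what to store. This is where the memory bound is used, and where the factor $1/\eps$ is gained.

\begin{lemma}\label{lem:stored}
The probability $\PP[Y>\lambda/2]$ is negligible.
\end{lemma}

\begin{proof}
We first bound the number $M=\sum_i\sigma_i$ of stored samples under $\PP_0$. For each $U$, the set $\{\z:A_i(\z\mid U)>e^k\}$ has Gaussian measure at most $e^{-k}$. Fix a state $w$ and a set of $\mu=\lceil2S/k\rceil+1$ indices. Since each sample is independent of the past, the probability that $A_i(\z_i\mid u_{i-1},w)>e^k$ at all these indices is at most $e^{-k\mu}$. A union bound gives
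\begin{equation}\label{eq:count}
\PP_0[M\ge\mu]\le2^Sn^\mu e^{-k\mu}\le2^Se^{-k\mu/2}\le e^{-k/2}\;.
\end{equation}
By \eqref{eq:params}, $\alpha\mu=O(m^{1-4\kappa})$.

Let $\chi_i=(\log^+L_i)/B\in[0,1]$. The inequality $L\log L\le(L-1)(1+\log L)$ for $L\ge1$, together with \eqref{eq:ranges}, gives
\[
\chi_iL_i\le2\alpha\Delta\big(1+\Lambda(\bv,\z_i)\big)\;.
\]
Let $I$ be a set of constant size. Apply Lemma~\ref{lem:hybrid} with $\chi=\prod_{i\in I}\chi_i$ and $H=\prod_{i\in I}\sigma_i$. Under $\PP_0$, the vector $\bv$ is independent of the samples, and $H$ is a function of the samples. So we can average over $\bv$ first and use Lemma~\ref{lem:avg}(ii):
\[
\E\prod_{i\in I}\sigma_i\chi_i\le\E_0\Big[H\cdot\E_\pi\prod_{i\in I}\chi_iL_i\Big]+\negl\le m(2\alpha\Delta)^{|I|}\,\E_0\prod_{i\in I}\sigma_i+\negl\;.
\]
For a constant integer $r$, we have $(Y/B)^r\le r^r\sum_{1\le|I|\le r}\prod_{i\in I}\sigma_i\chi_i$. This sum has polynomially many terms. Hence, by \eqref{eq:count},
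\[
\E[Y^r]\le(rB)^r\,m\,\E_0\big[(1+2\alpha\Delta M)^r\big]+\negl\le m^{1+(1-4\kappa)r+o(1)}\;.
\]
Markov's inequality gives $\PP[Y>\lambda/2]\le m^{1-\kappa r+o(1)}$, and $r$ is arbitrary.
\end{proof}

\paragraph{Step 4: Samples That Are Not Stored}
It remains to bound the second term in Lemma~\ref{lem:split}.

\begin{lemma}\label{lem:unstored}
For all $i\in[n]$ and $|J|\ge K$, the quantity $p\,\E_\QQ|F_{i,J}(\bv,U_i)|$ is negligible.
\end{lemma}

\begin{proof}
Write $F=F_{i,J}$ and $U=U_i$. Fix any constant $j$. For large $m$ we have $K\ge j$, so we can choose $J_0\subseteq J$ of size $j$. Let $\Sigma_U$ be the matrix that Lemma~\ref{lem:quad} assigns to $\widetilde A_i(\cdot\mid U)$. Let $\Pi$ be as in Lemma~\ref{lem:tensor}, and let $\Pi_U=\E[\bv^\otimes(\bv^\otimes)^\top\mid U]$, computed under $\PP$.

We use Cauchy--Schwarz, the bound $\QQ(\bv,U)\le\PP(U)\PP(\bv\mid U)/p$, and Lemma~\ref{lem:quad}(i). Summing over the support of $\QQ$,
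\begin{align}
(\E_\QQ|F|)^2&\le\Big(\sum_{\bv,U}\QQ(\bv,U)\frac{\PP(U)}{\QQ(U)}\Big)\Big(\sum_{\bv,U}\QQ(\bv,U)\frac{\QQ(U)}{\PP(U)}F^2\Big)\notag\\
&\le\frac1p\sum_{\bv,U}\QQ(U)\PP(\bv\mid U)F^2\ \le\ \frac1p\,\E_\QQ\,\tr(\Sigma_U\Pi_U)\;.\label{eq:cs}
\end{align}

We claim that $\E\|\Pi_U-\Pi\|$ is negligible. Let $\chi(\bv)$ be one entry of $(\bv^\otimes(\bv^\otimes)^\top-\Pi)/2$, and let $H(U)$ be the sign of $\E[\chi\mid U]$. Since $\E_\pi\chi=0$, Lemma~\ref{lem:hybrid} with $I=\{i\}$ gives
\[
\E\big|\E[\chi\mid U]\big|=\E[\chi H]\le\E_0\big[H\cdot\E_\pi[\chi\,a_i\Psi(\bv,\z_i)]\big]+\negl\;.
\]
This is negligible by Lemma~\ref{lem:avg}(i). There are only $m^{2j}$ entries, so the claim follows. By Lemma~\ref{lem:quad}(ii) and $\QQ\le\PP/p$, we obtain
\[
\E_\QQ\,\tr(\Sigma_U\Pi_U)\le\tr(\overline\Sigma\,\Pi)+\negl/p,\qquad\text{where }\overline\Sigma=\E_\QQ\Sigma_U\;.
\]

The function $\E_\QQ\widetilde A_i(\cdot\mid U)$ is at most the density of $\z_i$ under $\QQ$, which is at most $2^B/p$. By Lemma~\ref{lem:quad}(ii) and (iii), the matrix $p2^{-B}\overline\Sigma$ satisfies the hypotheses of Lemma~\ref{lem:tensor}. Substituting into \eqref{eq:cs},
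\[
(p\,\E_\QQ|F|)^2\le O\big(2^Bm^{-\kappa^2j/2}\big)+\negl\;.
\]
Here $2^B$ is bounded by a fixed polynomial in $m$, and $j$ is arbitrary.
\end{proof}

\paragraph{Closing the Induction}
Multiply the inequality of Lemma~\ref{lem:split} by $p$. The double sum has at most $n2^B=m^{O(1)}$ terms, and $Y\le nB$ always. Lemmas~\ref{lem:stored} and~\ref{lem:unstored} therefore give
\[
p\lambda\le p\,\E_\QQ[\gain]\le\E[Y\one_{\mathcal E}]+\negl\le p\lambda/2+\negl\;.
\]
So $p$ is negligible. This proves the statement for $s+1$ and completes the proof of Proposition~\ref{prop:key}.\qed

\section{Conclusions}

When $\eps$ is polynomially small in $\gamma$, one-pass learning of margin halfspaces with RCN has essentially two optimal strategies. A learner can keep one weight vector and use $1/(\gamma^2\eps^2)$ samples, or it can keep a whole training set and use $1/(\gamma^2\eps)$. The quadratic dependence on $1/\eps$ found in \cite{DDKWZ23a} for SQ algorithms thus holds for every streaming learner below the memory threshold, with the optimal exponent of $\gamma$.

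Several questions remain open. Lemma~\ref{lem:hybrid} relies on the samples being fresh, and we do not know how to extend it to several passes over the same data. Our induction has constantly many rounds, which is the reason for the loss of $\gamma^c$ and for the condition $\eps\ge\gamma^C$. We expect that the loss can be made polylogarithmic.

\appendix

\section{Omitted Proofs from Section~\ref{sec:lb}}\label{app}

Call $\bv,\bv'\in\V$ \emph{nearly orthogonal} if $|\bv_b\cdot\bv_b'|\le m^{-\kappa/2}$ for every block $b$. By Hoeffding's inequality, two independent uniform vectors fail to be nearly orthogonal with probability at most $2Be^{-k/2}$. For two independent draws from a spread distribution, the failure probability is at most $e^{O(\ell)}\cdot2Be^{-k/2}$, which is negligible.

Since $\varphi$ has Gaussian mean zero and $L^2$ norm at most $1$, its Hermite expansion gives
\begin{equation}\label{eq:corr}
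\big|\E_\z[\varphi(\bv_b\cdot\z_b)\varphi(\bv_b'\cdot\z_b)]\big|\le|\bv_b\cdot\bv_b'|\;.
\end{equation}

\subsection{Proof of Claim~\ref{clm:margin}}

Let $\nu=\E_{p\sim\N}[p\varphi(p)]$, an absolute constant in $(0,1)$. Define
\[
X^\pm=\big\{\x:\ \|\x\|_2^2\le2Bm,\ \ \pm(\bv\cdot\x-\nu B/4)\ge\nu B/8\big\}\;.
\]
Under both $\N$ and $P_\bv$, the variables $\bv_b\cdot\x_b$ are independent with density at most $2$, so they are subgaussian. Their mean is $0$ under $\N$ and $\theta\nu\ge\nu/2$ under $P_\bv$. The norm condition fails with probability at most $2^Be^{-\Omega(Bm)}$. Hence $\N[X^-]$ and $P_\bv[X^+]$ are both $1-e^{-\Omega(B)}$.

Let $D^*_\bv$ be $D_\bv$ conditioned on the event that $\x\in X^+$ if the example is planted, and $\x\in X^-$ otherwise. Unplanted points have density at most $2$, so this event fails with probability $e^{-\Omega(B)}$. This is at most $\gamma^{2C+3}$ when $C_1$ is large.

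On $X^+\cup X^-$, the halfspace with normal $(\bv,-\nu B/4)$ has margin at least
\[
\frac{\nu B/8}{B\sqrt{3Bm}}\ge\gamma\;,
\]
because $Bm=o(\gamma^{-2})$. Under $D_\bv^*$, this halfspace is positive exactly on the planted examples. The conditioning does not change the law of $y$ given $\x$ and the planted status. So the flip probability is $\eta$ in case (a), and is within $8\eps\Delta\le\eps\gamma^{-c/2}$ of $\eta$ in case (b).

Suppose that $h$ has excess error at most $\eps$. Then it disagrees with the target with probability at most $(1+o(1))\eps/(1-2\eta)=(1+o(1))\rho/4$ under $D_\bv^*$. Thus it misjudges the planted status with probability at most $\rho/2$ under $D_\bv$. This gives $P_\bv[h=1]\ge1/2$. Since unplanted points have density at least $1/2$, it also gives $\N[h=1]\le\rho/(1-\rho)\le1/20$.\qed

\subsection{Proof of Lemma~\ref{lem:few}}

Suppose that $h$ finds a fraction $\delta>0$ of $\V$. Let $f$ be the average of the densities of $P_\bv$ over the vectors that it finds. By \eqref{eq:corr}, the densities of $P_\bv$ and $P_{\bv'}$ have inner product at most $\prod_b(1+|\bv_b\cdot\bv'_b|)$ in $L^2(\N)$. This is at most $2$ for nearly orthogonal pairs, and at most $2^B$ always. By Cauchy--Schwarz,
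\[
\frac14\le\big(\E_\z[f\one\{h=1\}]\big)^2\le\frac1{20}\E_\z[f^2]\le\frac1{20}\Big(2+\frac{2^B\cdot2Be^{-k/2}}{\delta^2}\Big)\;.
\]
Hence $\delta\le e^{-k/5}$ for large $m$.\qed

\subsection{Proof of Lemma~\ref{lem:avg}}

(i) If $J\ne J'$, then $\E_\z[\varphi_J(\bv,\z)\varphi_{J'}(\bv',\z)]=0$. Let $\bv,\bv'\sim\pi$ be independent. By \eqref{eq:corr},
\[
\E_\z\big(\E_\pi[f\Psi]\big)^2\le\E\sum_{|J|\ge K}\prod_{b\in J}|\bv_b\cdot\bv_b'|\le\sum_{t\ge K}(Bm^{-\kappa/2})^t+2^B\cdot\negl\;.
\]
This is negligible because $K\to\infty$.

(ii) Fix a constant integer $t$, and suppose that $\bv^1,\dots,\bv^t$ are pairwise nearly orthogonal. For each block $b$, the vector $(\bv_b^a\cdot\z_b)_{a\le t}$ has the law of $\mathbf G^{1/2}\g$, where $\g$ is standard Gaussian and $\mathbf G$ is the Gram matrix. We have
\[
\|\mathbf G^{1/2}-\mathrm{Id}\|\le\|\mathbf G-\mathrm{Id}\|\le tm^{-\kappa/2}\;.
\]
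For $T\subseteq[t]$, the function $\prod_{a\in T}(1+\varphi(p_a))$ is $O(1)$-Lipschitz and has mean $1$ at $\g$. So its mean at $\mathbf G^{1/2}\g$ is $1+O(m^{-\kappa/2})$. Multiplying over the $B$ blocks gives $\E_\z\prod_{a\in T}\Lambda(\bv^a,\z)\le2$. Summing over $T$ gives $\E_\z\prod_{a\le t}(1+\Lambda(\bv^a,\z))\le2^{t+1}$.

Now draw $\bv^1,\dots,\bv^t\sim\pi$ independently. Since $\Lambda\le2^B$,
\[
\E_{\z_1,\dots,\z_r}\Big(\E_\pi\prod_{i\le r}(1+\Lambda(\bv,\z_i))\Big)^t=\E\Big(\E_\z\prod_{a\le t}(1+\Lambda(\bv^a,\z))\Big)^r\le2^{(t+1)r}+\negl\;.
\]
By Markov's inequality, the bound in (ii) fails with probability $O(m^{-t})$, and $t$ is arbitrary.\qed

\subsection{Proof of Lemma~\ref{lem:quad}}

For $b\in J_0$, write $\z_b=(\g_b+\g_b')/\sqrt2$ with independent standard Gaussians $\g_b,\g'_b$. The function $\varphi$ was chosen so that
\begin{equation}\label{eq:gadget}
\varphi(\bv_b\cdot\z_b)=\E\big[(\bv_b\cdot\g_b)\,e^{-(\bv_b\cdot\g_b')^2}\ \big|\ \z_b\big]\;.
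\end{equation}
Indeed, let $p=\bv_b\cdot\z_b$ and $\xi=\bv_b\cdot(\g_b-\g_b')/\sqrt2$. Then $\xi$ is a standard Gaussian independent of $\z_b$, and the right side is $\E_\xi[(p+\xi)e^{-(p-\xi)^2/2}]/\sqrt2=\frac34pe^{-p^2/4}$.

Let $\g=(\g_b)_{b\in J_0}$ and $\g^\otimes=\bigotimes_{b\in J_0}\g_b$. Let $\omega$ consist of $(\g_b')_{b\in J_0}$ and $(\z_b)_{b\notin J_0}$. Define
\[
\bar A(\omega)=\E_\g[A(\z)],\qquad \mathbf m(\omega)=\E_\g[A(\z)\g^\otimes],\qquad \Sigma_A=\E_\omega\big[\mathbf m\mathbf m^\top/\bar A\big]\;,
\]
with the convention $0/0=0$.

(i) By \eqref{eq:gadget}, $\E_\z[A\varphi_J]=\E_\omega[G(\bv,\omega)\,(\mathbf m\cdot\bv^\otimes)]$ for a function $G$ with $|G|\le1$. By Cauchy--Schwarz, its square is at most $\E_\omega[\bar A]\cdot\E_\omega[(\mathbf m\cdot\bv^\otimes)^2/\bar A]$. The first factor is at most $1$.

(ii) For a unit tensor $\mathbf t$, the polynomial $P(\g)=\mathbf t\cdot\g^\otimes$ is multilinear of degree $j$ and has $L^2$ norm $1$. H\"older's inequality, the bound $A\le e^k$, and Fact~\ref{fact:hc} give
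\[
\mathbf t\cdot\mathbf m\le\big(\E_\g A^{k/(k-1)}\big)^{1-1/k}\|P\|_{L^k}\le e\,\bar A^{1-1/k}k^{j/2}\;.
\]
Therefore $\tr\,\Sigma_A=\E_\omega[\|\mathbf m\|_2^2/\bar A]\le e^2k^j\,\E_\omega[\bar A^{1-2/k}]\le e^2k^j$, by Jensen's inequality.

(iii) By Cauchy--Schwarz, $(\mathbf t\cdot\mathbf m)^2\le\bar A\,\E_\g[AP^2]$. Thus $\mathbf t\cdot\Sigma_A\mathbf t\le\E[AP^2]$. The right side is linear in $A$, so for the convex combination it is at most $M\,\E[P^2]=M$.\qed

\subsection{Proof of Lemma~\ref{lem:tensor}}

Write $\bv_b\bv_b^\top=\mathrm{Id}/m+\mathbf Y_b$. The matrix $\mathbf Y_b$ has zero diagonal and norm at most $1$. Expanding the tensor product gives $\Pi=\sum_{T\subseteq J_0}\Pi_T$, where, up to the order of the factors,
\[
\Pi_T=(\mathrm{Id}/m)^{\otimes(j-t)}\otimes\E_\pi\bigotimes_{b\in T}\mathbf Y_b,\qquad t=|T|\;.
\]
There are constantly many terms, and we bound each one.

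If $t\le\kappa j/2$, then $|\tr(\Sigma\Pi_T)|\le\tr(\Sigma)\,\|\Pi_T\|\le e^2k^jm^{t-j}\le e^2m^{-\kappa j/2}$.

Suppose that $t>\kappa j/2$. Let $\mathbf X$ be the partial trace of $\Sigma$ over the factors outside $T$, divided by $m^{j-t}$. Then $0\preceq\mathbf X\preceq\mathrm{Id}$ and $\tr(\Sigma\Pi_T)=\E_\pi f$, where $f(\bv)=\tr(\mathbf X\bigotimes_{b\in T}\mathbf Y_b)$.

We use the standard decoupling argument. Color each coordinate independently with one of two colors, and split $\bv_b=\bv_b'+\bv_b''$ accordingly. Then $\mathbf Y_b=4\,\E_{\mathrm{col}}[\bv_b'(\bv_b'')^\top]$, so
\[
f(\bv)=4^t\,\E_{\mathrm{col}}\Big[\Big(\bigotimes_{b\in T}\bv_b'\Big)\cdot\mathbf X\Big(\bigotimes_{b\in T}\bv_b''\Big)\Big]\;.
\]
Let $\bv$ be uniform, and fix the coloring and the vectors $\bv_b''$. The expression in brackets is then a multilinear polynomial of degree $t$ in independent signs. Its $L^2$ norm is at most $m^{-t/2}\|\mathbf X\bigotimes_b\bv_b''\|_2\le m^{-t/2}$. By Fact~\ref{fact:hc} and the triangle inequality, $\|f\|_{L^\ell}\le4^t(\ell/m)^{t/2}$ under the uniform distribution. Since $\pi$ is spread,
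\[
|\E_\pi f|\le(\E_\pi|f|^\ell)^{1/\ell}\le O(1)\cdot\|f\|_{L^\ell}=O(m^{-\kappa t})=O(m^{-\kappa^2j/2})\;.
\]
This completes the proof.\qed

\end{document}
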